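# The Price of Goal-Independent Assumptions in Repeated Qualitative Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative planner maximizes worst-case utility over the futures that its assumptions leave possible. How much expected utility must it lose if the assumptions are chosen without knowing its goal? We study a finite planning problem that recurs on $T$ days. Nature's behaviors are independent and identically distributed, and the agent observes them and chooses a deterministic plan each morning. The designer knows the distribution and a class $\mathcal F$ of plans with payoffs in $[0,1]$. Assumptions are arbitrary sets of behavior sequences, and may be randomized and revised daily. They may not depend on the costs of the plans, on the agent's other bounded options, or on his choices. Let $R_T$ be the expected largest amount by which a plan in $\mathcal F$ falls short of its mean over $T$ days. When each plan in $\mathcal F$ simply succeeds or fails, we prove that the least loss the designer can guarantee against the best available plan from $\mathcal F$ lies between $R_T/32$ and $R_T+\frac32\sqrt T$. This holds for every class and every distribution. For general payoffs, the lower bound weakens by a factor $O(\log^2 T)$ and an additive constant.

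## 1 Introduction

An agent who plans for the worst case has to ignore some possibilities, or he will be too cautious to be useful. Friedman and Koller [FK94] proposed to judge such *assumptions* by the expected utility of the plans they induce. They showed that, under perfect information, some assumption always supports the optimal plan. That assumption is constructed from the solution to the problem at hand. A designer needs assumptions that can be fixed before the problem is known.

Friedman and Koller identified three obstacles. The merit of an assumption changes with the agent's utilities. An assumption that is sensible for one day may be foolish over a long journey. And an assumption can become harmful when the agent acquires a new option. They handled a restricted kind of domain, and left a general design methodology as their first open direction.

We determine what these obstacles cost in a model that contains all three. An agent faces the same planning problem on $T$ days. A designer, who knows the probabilities and anticipates a class $\mathcal F$ of plans, tells him each morning which futures to consider possible. The designer does not know what the plans cost, which of them are available, or what else the agent can do. The designer does not observe the agent's choices, and the assumptions speak about nature alone. This is the position of anyone who publishes one set of planning assumptions for many users.

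The answer is a statistical quantity. Let $R_T(\mathcal F)$ be the expected largest amount by which the total payoff of a plan in $\mathcal F$ falls below its mean over $T$ independent days. Suppose that each plan in $\mathcal F$ either reaches the goal or fails to. We prove that the least loss the designer can guarantee, against the best available plan from $\mathcal F$, satisfies

$$\tfrac1{32}R_T(\mathcal F)\;\le\;\mathrm{Loss}_T(\mathcal F)\;\le\;R_T(\mathcal F)+\tfrac32\sqrt T .$$

The bounds hold for each distribution and each class separately. They match up to a constant factor whenever $R_T=\Omega(\sqrt T)$. For arbitrary payoffs in $[0,1]$, the upper bound is unchanged and the lower bound is $\Omega(R_T/\log^2T)-1$.

The designer has nothing to estimate, so it is surprising that sampling error appears at all. In effect, an assumption about $T$ days conveys to a worst-case planner only as much accuracy as $T$ observations would. This accuracy is attained by a simple assumption: no anticipated plan will be very unlucky overall. The main work is to show that no other assumption does much better. To do so, we turn a well-advised qualitative planner into a stable learning algorithm.

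Earlier work mostly concerns particular forms of assumption or a known objective. Determinization [YFG07], fault-tolerant planning [Dom13] and reduced models [PZ19] discard outcomes or bound the number of exceptions. Pineda and Zilberstein [PZ17] select one determinization for a whole domain by experiment. Anand et al. [ASRG25] characterize the models that induce optimal decisions for a given objective. Kiyani et al. [KPRH25] and Wang and Dobriban [WD26] study optimal decisions based on prediction sets, again for a given objective.

In robust optimization, assumptions are called uncertainty sets. They have been built from budgets [BS04], limit laws [BB12], statistical tests [BGK18] and learning theory [TR14], and general probabilistic guarantees are available [BHP21]. Our upper bound follows this tradition. The optimality theorem of Van Parys et al. [VMK21] concerns an unknown distribution, and the bounds on forecasting for an unknown agent in [KLST23] concern adversarial outcomes. We know of no earlier lower bound of our kind, which covers all uncertainty sets and applies when the distribution is known. Its proof borrows the link between stability and generalization [BE02, SSSS10] and, for general payoffs, the adaptive truncation of Ossiander [Oss87].

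Section 2 sets up the model, and Section 3 constructs good assumptions. Section 4 proves lower bounds, first for a fixed problem in which only the costs are unknown and then for every class of success-or-failure plans. Section 5 treats general payoffs.

## 2 The framework

Let $\mathcal B$ be a finite set of *behaviors* of nature, with distribution $p$. We write $p(S)$ for the probability of an event and $p(U)$ for the mean of a function on $\mathcal B$. On days $1,\dots,T$, where $T\ge2$, nature draws independent behaviors $\beta_1,\dots,\beta_T$ from $p$. The agent learns $\beta_t$ at the end of day $t$.

A *plan* is a strategy for one day, and may involve any amount of sensing and branching. We identify it with its utility function $U:\mathcal B\to\mathbb R$. The agent has a *menu*, a finite list of plans that is the same every day. To fix the scale, we require $\max U-\min U\le2$ for each plan on the menu.

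An *assumption* of length $n$ is a nonempty set $\mathcal A\subseteq\mathcal B^n$. A behavior $\beta$ is *allowed* if it begins some sequence in $\mathcal A$. In that case $\mathcal A_\beta$ denotes the set of continuations of those sequences. The *perceived utility* of using $U$ today, and the maximin value $W$, are defined by

$$PU(U\mid\mathcal A)=\min_{\beta\text{ allowed}}\big[U(\beta)+W(\mathcal A_\beta)\big],\qquad W(\mathcal A)=\max_{U\text{ on the menu}}PU(U\mid\mathcal A),$$

with $W=0$ at length zero. The agent chooses a plan of maximum perceived utility. Ties are broken by a fixed rule. Our results hold for every such rule, including the most and the least favorable.

A *scheme* gives the agent an assumption of length between $1$ and $T$ each morning. The assumption may depend on nature's past behaviors and on private random choices. It may not depend on the menu or on the agent's decisions. It need not be likely, simple, or consistent with earlier assumptions. Since it is a set of behavior sequences, it cannot say that nature reacts to the chosen plan. The "Murphy's Law" assumptions of [FK94] are therefore outside the model.

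The scheme is designed with knowledge of $p$, $T$ and a finite nonempty class $\mathcal F$ of payoff functions $f:\mathcal B\to[0,1]$. A plan is *anticipated* if it equals $f-c$ for some $f\in\mathcal F$ and some real cost $c$. In traditional planning, $f$ is the indicator of reaching the goal.

Consider a menu that contains an anticipated plan, and let $U^*$ be the anticipated plan on it with the largest expected utility. If the agent uses $U_t$ on day $t$, the *loss* on this menu is

$$\mathbb E\sum_{t=1}^T\big(p(U^*)-p(U_t)\big).$$

The loss of a scheme is the supremum over all such menus, and $\mathrm{Loss}_T(\mathcal F)$ is the infimum over schemes. Thus the agent is not required to exploit unanticipated options, but he is charged if they mislead him.

We compare this loss with the *sampling error*

$$R_T(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\sum_{t=1}^T\big(p(f)-f(\beta_t)\big).$$

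If $\mathcal F$ is closed under $f\mapsto1-f$, then $R_T/T$ is the expected largest error made in estimating the means of these functions from $T$ samples. All constants below are absolute. In particular, they do not depend on $|\mathcal B|$ or $|\mathcal F|$.

**Example 2.1:** A building has $M\ge2$ doors, each open on a given day with probability $1/2$, independently. A robot has a route through each single door and a route through each pair of doors. A route succeeds if all its doors are open. The designer knows this much, but does not know the costs of the routes.

Over many days, an assumption can express probabilities by saying that each door is open about half the time. However, for any assumption,

$$PU(\min(U,U')\mid\mathcal A)=\min\big(PU(U\mid\mathcal A),\,PU(U'\mid\mathcal A)\big).\tag{1}$$

Suppose that two single-door routes have equal costs and look equally good this morning. At the same cost, the route through both doors looks just as good, although it succeeds half as often. A small discount makes the robot prefer it. The designer must therefore keep the robot away from indifference between the two good routes, without biasing him much toward either. We shall see that the best compromise loses $\Theta(\min\{T,\sqrt{T\log M}\})$. ∎

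## 3 Constructing good assumptions

Suppose that the agent starts with $\mathcal A\subseteq\mathcal B^T$ and is given its successive continuations along a sequence $b\in\mathcal A$. Each day his choice satisfies

$$U_t(b_t)+W(\mathcal A_{b_1\dots b_t})\ge W(\mathcal A_{b_1\dots b_{t-1}}).$$

He could also use $U^*$ every day. Hence

$$\sum_tU_t(b_t)\;\ge\;W(\mathcal A)\;\ge\;\min_{b'\in\mathcal A}\sum_tU^*(b'_t).\tag{2}$$

This suggests excluding exactly those sequences on which some anticipated plan is very unlucky.

**Theorem 3.1:** *For every distribution $p$ and every class $\mathcal F$ with payoffs in $[0,1]$,*
$$\mathrm{Loss}_T(\mathcal F)\le R_T(\mathcal F)+\tfrac32\sqrt T.$$

**Proof:** Let $Z(b)=\max_f\sum_t(p(f)-f(b_t))$. Put $r=R_T+\frac12\sqrt T$ and $\mathcal A=\{b:Z(b)\le r\}$. Changing one coordinate changes $Z$ by at most $1$, so its variance under $p^T$ is at most $T/4$. By Cantelli's inequality, $q=p^T(\mathcal A)\ge1/2$.

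The scheme privately draws $b$ from $p^T$ conditioned on $\mathcal A$. On day $t$ it announces $\mathcal A_{b_1\dots b_{t-1}}$.

The agent's choice $U_t$ is a function of $b_1,\dots,b_{t-1}$. Extend this function by setting $U_t=U^*$ on prefixes that have no completion in $\mathcal A$, and put $X=\sum_t(U_t(b_t)-p(U_t))$. Under $p^T$, this is a sum of martingale differences, each of variance at most $1$. Therefore

$$\mathbb E[X\mid\mathcal A]=\mathrm{Cov}(X,1_{\mathcal A})/q\le\sqrt{T(1-q)/q}\le\sqrt T.$$

On $\mathcal A$, inequality (2) gives $\sum_t(p(U^*)-p(U_t))\le r+X$. Taking the conditional expectation proves the theorem. ∎

This scheme follows an imaginary history. At a small extra cost, the designer can instead state one assumption and keep it until events contradict it. For this it is enough to have $T$ observations and a bound on the sampling error.

**Theorem 3.2:** *Suppose that the designer has independent samples $\xi_1,\dots,\xi_T$ from $p$ and a number $\bar R\ge R_T(\mathcal F)+R_T(1-\mathcal F)$. Put $r=\bar R+\sqrt{2T\ln T}$ and*

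$$\mathcal A=\Big\{b:\ \sum_tf(b_t)\ge\sum_tf(\xi_t)-r\ \text{ for all }f\in\mathcal F\Big\}.$$

*The scheme that announces the continuation of $\mathcal A$ along the actual history, and assumes nothing once $\mathcal A$ is contradicted, has loss at most $r+3/T$, in expectation over the samples.*

**Proof:** The set $\mathcal A$ contains $\xi$, so it is nonempty. The variable $\max_f\sum_t(f(\xi_t)-f(\beta_t))$ has mean at most $\bar R$. By McDiarmid's inequality, the actual sequence lies in $\mathcal A$ with probability at least $1-T^{-2}$. In that case (2) gives $\sum_t(U^*(\xi_t)-U_t(\beta_t))\le r$.

In every case, each term of this sum is at most $3$. Indeed, a chosen plan is at least as good as $U^*$ at some behavior, and the two plans have ranges of length at most $2$ and $1$. The expectation of the sum is the loss. ∎

## 4 Limits on assumption making

Fix any scheme, and let $L$ be its loss. Let $\mathcal A$ be the assumption it announces on a uniformly random day. The distribution of $\mathcal A$ does not depend on the menu. For every menu, the plan $U$ chosen under $\mathcal A$ satisfies

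$$T\,\mathbb E\big[p(U^*)-p(U)\big]\le L.\tag{3}$$

We use the bound on the length of $\mathcal A$ in only one way. By induction on the length:

> (∗) If the cost of each plan changes by at most $\alpha/T$, then each perceived utility changes by at most $\alpha$.

We shall choose costs at random, as sums of independent terms, and then resample one term. The following identity is standard in learning theory [BE02, SSSS10].

**Lemma 4.1:** *Let $\xi_1,\dots,\xi_n,\xi'$ be independent, identically distributed, and independent of $\mathcal A$. Given finitely many bounded functions $\phi_j$, let $y_j=\sum_t\phi_j(\xi_t)$. Obtain $y'$ by replacing $\xi_1$ with $\xi'$. Let the indices $i$ and $i'$ result from applying one fixed rule to $(\mathcal A,y)$ and to $(\mathcal A,y')$. Then $(i,i')$ and $(i',i)$ have the same distribution, and*

$$\mathbb E\,y_i=n\,\mathbb E\,\phi_{i'}(\xi').$$

*If every $\phi_j$ has mean zero, this also equals $n\,\mathbb E[\phi_{i'}(\xi')-\phi_i(\xi')]$.*

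**Proof:** The vector $y$ is symmetric in $\xi_1,\dots,\xi_n$, so $\mathbb E\,y_i=n\,\mathbb E\,\phi_i(\xi_1)$. Exchanging $\xi_1$ with $\xi'$ gives the first two claims. The last holds because $i$ is independent of $\xi'$. ∎

We speak of *coin scores* when each $\xi_t$ is a vector of $M$ independent fair signs and $\phi_j$ is half of its $j$th coordinate. For coin scores,

$$\|y-y'\|_\infty\le1,\qquad\mathbb E\,y_i\le n\Pr(i\ne i').\tag{4}$$

The standard lower bound on binomial tails also gives a constant $0<c_0\le1$ such that

$$\mathbb E\max_{j\le M}y_j\ge c_0\min\big\{n,\sqrt{n\log_2M}\big\}.\tag{5}$$

We begin with problems that the designer knows completely, except for the costs. Say that $h$ *hedges* $f$ and $g$ *with margin* $\gamma>0$ if, at every behavior,

$$h-p(h)\ge\gamma+\min\big(f-p(f),\,g-p(g)\big).$$

**Theorem 4.2:** *Suppose that $\mathcal F$ contains $f_1,\dots,f_M$, where $M\ge2$, and that each pair of them is hedged with margin $\gamma$ by a member of $\mathcal F\setminus\{f_1,\dots,f_M\}$. Then every scheme loses at least*

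$$\tfrac{c_0\gamma}8\min\big\{T,\sqrt{T\log_2M}\big\}$$

*on some menu that consists of exactly the plans in $\mathcal F$, with suitable costs.*

**Proof:** In this proof $L$ need only bound the loss on such menus. Put $\alpha=\gamma/8$. For $y\in[-T,T]^M$, set the costs so that the plan $U_j$ with payoff $f_j$ has expected utility $\alpha y_j/T$. Give every other plan expected utility $-\gamma/2$. Let $i(y)=j$ if the agent chooses $U_j$, and let $i(y)=0$ if he chooses none of these. With $y_0=0$, inequality (3) gives

$$\mathbb E\Big[\alpha\big(\max_{j\ge1}y_j-y_{i(y)}\big)+\tfrac{\gamma T}2\,1[i(y)=0]\Big]\le L.\tag{6}$$

We claim that if $\|y-y'\|_\infty\le1$, then $i=i(y)$ and $j=i(y')$ cannot be distinct and both nonzero. If they were, (∗) would give $PU(U_j)\ge PU(U_i)-2\alpha$ on the menu for $y$. On that menu, the utility of their hedge is everywhere at least $\min(U_i,U_j)+\gamma/2-\alpha$. By (1), its perceived utility is at least $PU(U_i)+\gamma/2-3\alpha>PU(U_i)$. This contradicts the choice of $U_i$.

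Now take coin scores with $n=T$, adding the function $\phi_0=0$. By the claim, $\Pr(i\ne i')\le2\Pr(i=0)$. As in (4), it follows that $\mathbb E\,y_i\le2T\Pr(i=0)$. Since $2\alpha\le\gamma/2$, averaging (6) gives $\alpha\,\mathbb E\max_{j\ge1}y_j\le L$. Apply (5). ∎

In Example 2.1, the two-door routes are hedges with margin $1/4$. Theorem 3.1 and Hoeffding's inequality give the matching upper bound. (A similar logarithmic tradeoff between accuracy and smoothness is known for soft-max functions [EMMZ20].) The theorem also applies to the robot example of [FK94], where taking the large-scale map hedges taking both detailed maps and taking none. The margin there is $0.3$ in the original units. So even that problem forces a loss of order $\sqrt T$ when the fixed costs of its five plans are unknown.

An arbitrary class need not contain hedges, and here we use the agent's other options. We let him take on a liability for any event in return for half of its fair price. If he has worst-case utility to spare on some event, this looks like free money. A good scheme must therefore leave him little to spare. The next lemma shows that this makes his choices stable.

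Let $\mathcal U=\{f-p(f):f\in\mathcal F\}$. Its members have mean zero, take values in $[-1,1]$, and have ranges of length at most $1$.

**Lemma 4.3:** *Let $\mathcal V\subseteq\mathcal U$ be nonempty and let $0<\delta\le2$. To each score vector $y\in[-T,T]^{\mathcal V}$ one can assign a function $u_y\in\mathcal V$ and an event $D_y\subseteq\mathcal B$, both determined by $(\mathcal A,y)$, with the following properties.*

*(a) For every $y$,*
$$\max_uy(u)\le16L/\delta+\mathbb E\big[y(u_y)-4T\,p(D_y)\big].$$

*(b) If $\|y-y'\|_\infty\le1$, then $u_y(\beta)<u_{y'}(\beta)+\delta$ for every $\beta\notin D_y$.*

**Proof:** Put $\alpha=\delta/16$. The menu for $y$ consists of the plans

$$U_{u,S}=u+\frac{\alpha\,y(u)}T-\frac\delta2\,1_S+\frac\delta4\,p(S),\qquad u\in\mathcal V,\ S\subseteq\mathcal B.$$

Their ranges have length at most $2$, and the plans $U_u=U_{u,\emptyset}$ are anticipated. Write $Q(u)=PU(U_u\mid\mathcal A)$.

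Suppose that the agent chooses $U_{u,S}$, and set $u_y=u$. Let $D=D_y$ consist of the behaviors that are not allowed, together with the allowed behaviors $\beta$ for which

$$U_u(\beta)+W(\mathcal A_\beta)\ge Q(u)+\delta/2.$$

A liability of $\delta/2$ on $D$ does not lower the worst case of $U_u$. Hence

$$Q(u)+\tfrac\delta4p(D)\le PU(U_{u,D}\mid\mathcal A)\le PU(U_{u,S}\mid\mathcal A)\le Q(u)+\tfrac\delta4p(S).\tag{7}$$

In particular $p(D)\le p(S)$. The chosen plan has expected utility $\alpha y(u)/T-\frac\delta4p(S)$, so (3) gives

$$\mathbb E\Big[\alpha\big(\max y-y(u)\big)+\tfrac{\delta T}4p(D)\Big]\le L.$$

Dividing by $\alpha$ proves (a).

For (b), the last inequality in (7) and the optimality of $U_{u,S}$ show that $Q(u)\ge Q(w)-\delta/4$ for every $w\in\mathcal V$. The same holds for $u'=u_{y'}$ on the menu for $y'$. By (∗), on the menu for $y$ we then have

$$Q(u')\ge Q(u)-\delta/4-2\alpha.$$

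Any $\beta\notin D$ is allowed and satisfies

$$U_u(\beta)+W(\mathcal A_\beta)<Q(u)+\delta/2,\qquad U_{u'}(\beta)+W(\mathcal A_\beta)\ge Q(u').$$

Subtracting gives $U_u(\beta)-U_{u'}(\beta)<3\delta/4+2\alpha$. The score terms of these two plans differ by at most $2\alpha$. Hence $u(\beta)-u'(\beta)<3\delta/4+4\alpha=\delta$. ∎

We now give the largest scores to the plans that did worst on an auxiliary sample. By (a), the agent selects nearly the unluckiest plan. By (b), his selection barely depends on any one sample point, so it cannot have been very unlucky. This yields the main theorem.

**Theorem 4.4:** *For every distribution $p$ and every class $\mathcal F$ of $\{0,1\}$-valued payoffs,*

$$\tfrac1{32}R_T(\mathcal F)\le\mathrm{Loss}_T(\mathcal F)\le R_T(\mathcal F)+\tfrac32\sqrt T.$$

*For payoffs in $[0,1]$, we have $\mathrm{Loss}_T(\mathcal F)\ge R_T(\mathcal F)^2/(64T)$.*

**Proof:** The upper bound is Theorem 3.1. For the lower bounds, draw $\xi_1,\dots,\xi_T,\xi'$ from $p$, independently of each other and of $\mathcal A$. Put $y(w)=-\sum_tw(\xi_t)$ for $w\in\mathcal U$. Then $\mathbb E\max y=R_T$, and resampling changes each score by at most $1$.

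Apply Lemma 4.3 with $\mathcal V=\mathcal U$. Write $u=u_y$, $u'=u_{y'}$ and $d=u(\xi')-u'(\xi')$. Part (a) and Lemma 4.1 give

$$R_T\le16L/\delta+T\,\mathbb E\,d-4T\,\mathbb E\,p(D_y).\tag{8}$$

We always have $d\le2$. By (b), we have $d<\delta$ unless $\xi'\in D_y$. Since $\xi'$ is independent of $D_y$, this exception has probability $\mathbb E\,p(D_y)$.

For general payoffs, (8) therefore gives $R_T\le16L/\delta+\delta T$. If $R_T>0$, taking $\delta=R_T/(2T)$ yields $L\ge R_T^2/(64T)$.

For $\{0,1\}$-valued payoffs, take $\delta=1/2$. The difference of two members of $\mathcal U$ is an integer-valued function plus a constant. So we can choose numbers $\chi(w,w')=-\chi(w',w)$ in $[-\frac12,\frac12]$ such that $w-w'-\chi(w,w')$ is integer-valued. By the symmetry in Lemma 4.1, $\mathbb E\,\chi(u,u')=0$.

The integer $d-\chi(u,u')$ is at most $2$. When $\xi'\notin D_y$, it is less than $1$ and hence at most $0$. Thus $\mathbb E\,d\le2\,\mathbb E\,p(D_y)$, and (8) gives $R_T\le32L$. ∎

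It follows that, along any sequence of problems with $T\to\infty$, the daily loss can be made to vanish if and only if $R_T/T\to0$.

This equivalence also holds if the agent may choose a lottery over plans each day, so that his menu is replaced by its convex hull. The proofs of Theorem 3.1, Lemma 4.3 and the bound $R_T^2/(64T)$ go through with $u_y$ a mixture and $y(u_y)$ its average score. The other lower bounds in this paper use deterministic choices.

Theorem 4.4 lets us translate facts about sampling into facts about assumptions.

**Corollary 4.5:**

*(a) If $\mathcal F$ is $\{0,1\}$-valued with VC dimension $d\ge2$, then the supremum of $\mathrm{Loss}_T(\mathcal F)$ over distributions is $\Theta(\min\{T,\sqrt{dT}\})$.*

*(b) Suppose that $d$ doors are open independently with probability $1/2$. If each plan in $\mathcal F$ succeeds exactly when a specified set of doors is open, then an average daily loss of $\epsilon\le1$ is achievable with $T=O(d/\epsilon^2)$. If $\mathcal F$ contains all monotone success conditions, then $\mathrm{Loss}_T(\mathcal F)\ge T/64$ whenever $T\le\frac12(4/3)^d$.*

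**Proof:** For (a), the bound $R_T=O(\min\{T,\sqrt{dT}\})$ is classical [BLM13, Chapter 13]. Under the uniform distribution on a shattered set, $R_T=\frac d2\,\mathbb E|N-T/d|$, where $N$ is binomial with parameters $T$ and $1/d$. This is $\Omega(\min\{T,\sqrt{dT}\})$.

In (b), the first class has at most $2^d$ members, so $R_T=O(\sqrt{dT})$. For the second, given a sample, let $f$ fail exactly when the set of open doors is contained in one of the sampled sets. This condition is monotone, and it fails on the whole sample. One random set is contained in another with probability $(3/4)^d$. Hence $R_T\ge T(1-T(3/4)^d)\ge T/2$. ∎

## 5 General payoffs

The proof of Theorem 4.4 used the fact that a success-or-failure payoff cannot change by a small amount. With real payoffs, small changes can accumulate. We control them by applying Lemma 4.3 at every scale.

**Theorem 5.1:** *There is an absolute constant $c>0$ such that, for every distribution $p$ and every class $\mathcal F$ with payoffs in $[0,1]$,*

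$$\frac{c\,R_T(\mathcal F)}{\log^2T}-1\le\mathrm{Loss}_T(\mathcal F)\le R_T(\mathcal F)+\tfrac32\sqrt T.$$

Fix a scheme of loss $L$, and put $\Lambda=16(L+1)/c_0$. We must show that $R_T=O(\Lambda\log^2T)$. The first step bounds the number of substantially different plans.

**Lemma 5.2:** *Let $\delta>0$ and $\mu\ge\Lambda/(\delta T)$. Suppose that $p(|u-w|\ge\delta)\ge\mu$ for all distinct members $u,w$ of a nonempty set $\mathcal V\subseteq\mathcal U$. Then*
$$\log_2|\mathcal V|<\Lambda^2/(\delta^2\mu T).$$

**Proof:** If $\delta>2$ or $\mu>1$, then $|\mathcal V|=1$. Otherwise $1\le\mu T\le T$, and $n=\lceil\mu T\rceil$ is at most $\min\{T,2\mu T\}$. Apply Lemma 4.3 to coin scores with $n$ terms.

By (b), used in both directions, the event $\{|u_y-u_{y'}|\ge\delta\}$ is contained in $D_y\cup D_{y'}$. Hence

$$\mu\Pr(u_y\ne u_{y'})\le2\,\mathbb E\,p(D_y).$$

By (4), $\mathbb E\,y(u_y)\le4T\,\mathbb E\,p(D_y)$. Now (a) and (5) give

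$$\min\big\{n,\sqrt{n\log_2|\mathcal V|}\big\}\le\frac{16L}{c_0\delta}<\frac\Lambda\delta\le n.$$

The minimum is therefore attained by its second term. Squaring and using $n\ge\mu T$ proves the claim. ∎

The second step shows that if the plans in a set rarely fall below a reference plan, then none of them does so often on a sample. Draw $\xi_1,\dots,\xi_T$ independently from $p$, and let $N(S)$ count the indices $t$ with $\xi_t\in S$.

**Lemma 5.3:** *Let $\delta>0$ and $g\in\mathcal U$. Suppose that $p(u\le g-\delta)\le\mu$ for every member $u$ of a nonempty set $\mathcal V\subseteq\mathcal U$. Then*

$$\mathbb E\max_{u\in\mathcal V}N(u\le g-2\delta)\le\mu T+16L/\delta.$$

**Proof:** If $\delta>2$, the left side is zero. Otherwise apply Lemma 4.3 with $y(u)=N(u\le g-2\delta)$. By Lemma 4.1,

$$\mathbb E\,y(u_y)=T\Pr\big(u_{y'}(\xi')\le g(\xi')-2\delta\big).$$

By (b), this event implies that $\xi'\in D_y$ or $u_y(\xi')\le g(\xi')-\delta$. Since $\xi'$ is independent of $(u_y,D_y)$, its probability is at most $\mathbb E\,p(D_y)+\mu$. Now use (a). ∎

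**Proof of Theorem 5.1:** The upper bound is Theorem 3.1. For the lower bound, put $K=\lceil\log_2T\rceil$ and $\theta_k=\Lambda2^{-k}$ for $0\le k\le K$. Note that $T\theta_K\le\Lambda$.

*Partitions.* For $0\le k\le j\le K$, let $\mu_{jk}=4^j/(2^kT)$. This is at least $\Lambda/(\theta_jT)$. Choose a maximal subset of $\mathcal U$ that satisfies the hypothesis of Lemma 5.2 with $\delta=\theta_j$ and $\mu=\mu_{jk}$. The binary logarithm of its size is less than $2^k$. Partition $\mathcal U$ by assigning each $u$ to a member $w$ of this subset with $p(|u-w|\ge\theta_j)<\mu_{jk}$.

Let $\mathcal P_k$ be the common refinement of all these partitions whose second index is at most $k$. Then $\mathcal P_0$ has one cell, and $\ln|\mathcal P_k|=O(K2^k)$. Any $u,w$ in the same cell of $\mathcal P_k$ satisfy

$$p(|u-w|\ge2\theta_j)\le2\mu_{jk}\qquad(k\le j\le K).\tag{9}$$

*Decomposition.* Fix a representative in each cell, and let $\pi_ku$ represent the cell of $\mathcal P_k$ that contains $u$. Put $\Delta_k=\pi_{k+1}u-\pi_ku$. For each behavior $\beta$, let $\tau(\beta)$ be the least $k<K$ with $|\Delta_k(\beta)|\ge2\theta_k$, or $K$ if there is none. Then, at every behavior,

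$$u=\pi_0u+\sum_{k<K}h_k+\rho,\qquad h_k=\Delta_k\,1[\tau>k],\qquad\rho=u-\pi_\tau u.$$

Write $\Gamma(h)=\sum_t(p(h)-h(\xi_t))$, so that $R_T=\mathbb E\max_u\Gamma(u)$. The function $\pi_0u$ does not depend on $u$, so it contributes zero. We bound the other terms separately.

*Small increments.* The function $h_k$ is determined by the cell of $u$ in $\mathcal P_{k+1}$, and $|h_k|<2\theta_k$. By (9),

$$p(h_k^2)\le4\theta_K^2+\sum_{j=k+1}^K(4\theta_j)^2\cdot2\mu_{jk}\le\frac{36K\Lambda^2}{2^kT}.$$

For $m$ functions bounded by $b$ and with second moments at most $\sigma^2$, Bernstein's inequality bounds the expected maximum of $\Gamma$ by $O(\sqrt{T\sigma^2\ln m}+b\ln m)$. Here $\ln m=O(K2^k)$, so $\mathbb E\max_u\Gamma(h_k)=O(K\Lambda)$. Summing over $k$ gives $O(K^2\Lambda)$.

*The remainder.* Fix $1\le l\le K$. The event $\{\tau<l\}$ is determined by the cell of $u$ in $\mathcal P_l$. By (9), its probability is at most $\sum_{k<l}2\mu_{kk}\le2^{l+1}/T$. Outside this event, $|\pi_\tau u-\pi_lu|\le4\theta_l$. So, for either choice of sign,

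$$\{\pm\rho\ge8\theta_l\}\subseteq\{\tau<l\}\cup\{\pm(u-\pi_lu)\ge4\theta_l\}.\tag{10}$$

Since $|\rho|\le2<8\theta_0$, we also have

$$\pm\rho\le8\theta_K+\sum_{l=1}^K8\theta_l\,1[\pm\rho\ge8\theta_l].\tag{11}$$

By (9) and (10), $p(\rho\ge8\theta_l)\le2^{l+2}/T$. Then (11) gives $T\,p(\rho)=O(K\Lambda)$ for every $u$.

It remains to bound $-\sum_t\rho(\xi_t)$. For a cell $C\in\mathcal P_l$ with representative $g$, put

$$Z_C=\max_{u\in C}N\big(\{\tau<l\}\cup\{u\le g-4\theta_l\}\big).$$

By (9), Lemma 5.3 applies to $C$ with $\delta=2\theta_l$ and $\mu=2^{l+1}/T$. It gives

$$\mathbb E\,Z_C\le2^{l+1}+2^{l+1}+8L/\theta_l\le5\cdot2^l.$$

If $Z$ is the maximum of $N(S)$ over a fixed family of events, then $\ln\mathbb E\,e^Z\le(e-1)\,\mathbb E\,Z$. This is the exponential inequality for self-bounding functions [BLM13, Theorem 6.12]. Consequently,

$$\mathbb E\max_{C\in\mathcal P_l}Z_C\le\ln\sum_{C\in\mathcal P_l}\mathbb E\,e^{Z_C}=O(K2^l).$$

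Using (10) and (11) with the minus sign, we obtain

$$\mathbb E\max_u\Big(-\sum_t\rho(\xi_t)\Big)\le8T\theta_K+\sum_{l=1}^K8\theta_l\cdot O(K2^l)=O(K^2\Lambda).$$

Adding the contributions gives $R_T=O(K^2\Lambda)=O\big((L+1)\log^2T\big)$. ∎

## 6 Conclusions

For a repeated planning problem, we have reduced the design of goal-independent assumptions about nature to a question about sampling. The designer should list the plans that might matter, and assume that none of them falls short of its mean by much more than the sampling error of the list. For success-or-failure plans, no scheme in our model improves on this by more than a constant factor and an additive $O(\sqrt T)$. For general bounded payoffs, the factor is $O(\log^2T)$. When the list is closed under complementation, Theorem 3.2 shows that $T$ samples and a tight bound on the sampling error can replace the exact probabilities, at the cost of a factor of two and an additive $O(\sqrt{T\log T})$.

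Several questions remain. We do not know whether the logarithms in Theorem 5.1 can be removed, or whether the additive $\sqrt T$ is necessary when $R_T$ is much smaller. For an agent who randomizes, we have determined when the daily loss can vanish, but not its rate. Finally, our lower bounds do not cover a designer who watches the agent, or assumptions under which nature responds to his choices. It would be interesting to know how much of either kind of dependence is needed to do better than the sampling error.
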